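# Rent-to-Buy with Barely More Memory than the Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential rent-to-buy problem, resource use times are drawn independently from an unknown distribution. In each round an algorithm chooses a cutoff, the time after which it stops renting and buys at cost $c$. Even when the distribution is known, storing a cutoff within $\epsilon$ of optimal takes $\log_2(c/\epsilon)\pm O(1)$ bits. We ask how much more memory is needed to *learn* one. If we count the memory carried between rounds and measure cost in the limit of many rounds, the answer is $\Theta(\log\log(c/\epsilon))$ bits.

More precisely, a randomized algorithm with $N$ states comes within $O(c\log^2N/N)$ of optimal for every distribution, and a deterministic one comes within $O(c\log^3N/N)$. For distributions with nonincreasing density, and for those with hazard rate at most $2/c$, we show that the best guarantee of a randomized algorithm is $\Theta(c\log N/N)$. Our algorithms can take exponentially many rounds to approach their limit.

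## 1 Introduction

A resource is needed for an unknown length of time. It can be rented at \$1 per unit time, or bought at any moment for \$$c$. In the *sequential* problem of Krishnan, Long, and Vitter [KLV], this decision recurs in rounds, and the use times are independent samples from one unknown distribution. Their main application is disk spindown, where a round is an idle period, spinning is renting, and the cutoff is the timeout.

A disk controller has a fixed amount of memory. For this setting, [KLV] gives an algorithm $L_s$ that uses $s$ bytes and, after sufficiently many rounds, is within $O(c/s)$ of optimal on bounded distributions. It keeps many candidate cutoffs and a score for each. Any controller needs a register for the timeout itself. In this paper we ask what else it needs in order to learn the right timeout.

One would expect the memory at least to double. Comparing two costs to within $\epsilon$ seems to call for a counter with $c/\epsilon$ positions, in addition to the register. Moreover, estimating the cost of *one fixed cutoff* with root mean square error $\epsilon$ requires $2\log_2(c/\epsilon)-O(1)$ bits. This is because cutoff $0$ costs $c\Pr(x>0)$, and an $N$-state estimator of a probability has worst-case mean square error $\Omega(1/N)$ [LeR].

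We show that finding the best cutoff takes only about half as many bits as this estimate. Beyond the register, $\Theta(\log\log(c/\epsilon))$ bits are necessary and sufficient. In particular, a deterministic algorithm with $s$ bits comes within $O(cs^32^{-s})$ of optimal on every distribution, and no algorithm with $s$ bits can guarantee $o(cs2^{-s})$.

These results concern memory alone. As is usual for finite-memory inference, we do not charge for the fixed transition rule, and we measure cost in the limit. Algorithm $L_s$ reaches its guarantee after polynomially many rounds, and ours in general do not.

### 1.1 Related Work

Worst-case rent-to-buy is studied in [KMM], and the number of samples needed to learn a cutoff in [DKT]. Memory-bounded algorithms for expert advice [SWX, PeR] can be run on a grid of cutoffs, which improves the space of $L_s$ to polylogarithmic in $c/\epsilon$. A simple tournament that stores a champion, a challenger, and counters uses $O(\log(c/\epsilon))$ bits. These methods do not give the optimal leading constant, which determines the exponent of the number of states. Lebeda and Tětek [LeT] save space in a testing problem by exploiting the fact that short intervals are cheap to measure. We use a similar principle.

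Our model is that of Hellman and Cover [HeC]; see the survey [BOS]. Producing exponential weights from runs of successes is a Bernoulli factory technique, used for selection by Dughmi et al. [DHK]. We truncate the runs and arrange the comparisons on a Fenwick tree [Fen], on which the truncation turns out to be harmless.

Leighton and Rivest [LeR] proved memory lower bounds using the Markov chain tree theorem. The sensitivity of a stationary distribution has been bounded in terms of the number of states [OCi], the number of perturbed states [OwH], and hitting probabilities [TVW]. We need a bound that adds up over disjoint perturbations, even when every state reacts to all of them. We derive one from Foster's identity [Fos] and a comparison with the symmetrized chain, in the spirit of [DoS].

Section 2 states the results. Sections 3 and 4 present and analyze our basic algorithm $W$, and Section 5 makes it deterministic. Section 6 proves the lower bound, and Section 7 lists what remains open.

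## 2 Definitions and Main Analytical Results

On use time $x$, cutoff $b$ costs $x$ if $x\le b$, and $b+c$ otherwise. For a distribution $D$ on $[0,\infty)$, let $S(b)=\Pr_D(x>b)$. The expected cost of $b$ is
$$f(b)=\int_0^bS(x)\,dx+cS(b).$$

An *$N$-state algorithm* consists of at most $N$ states, a start state, a cutoff for each state, and transition probabilities $q(u,v\mid x)$, measurable in $x$. In round $t$ it uses the cutoff $b_t$ of its current state $u$, sees $x_t$, and moves to $v$ with probability $q(u,v\mid x_t)$. It has no clock. It uses $\log_2N$ bits, and it is *deterministic* if $q$ takes only the values $0$ and $1$. Since $b_t$ is independent of $x_t$, its limiting *excess cost* is
$$\mathrm{exc}(D)=\limsup_{t\to\infty}\mathbf E f(b_t)-\inf_bf(b).$$

For an integer $H\ge1$, we call $D$ *$H$-regular* if it has a density $p$ that either is nonincreasing or satisfies the hazard rate bound $p\le(H/c)S$.

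**Theorem 1** *For all $c>0$ and $N\ge2$ there are*

* *(a) a randomized $N$-state algorithm with $\mathrm{exc}(D)=O(c\ln^2N/N)$ for every $D$;*
* *(b) for each $H$, a randomized $N$-state algorithm with $\mathrm{exc}(D)=O(Hc\ln N/N)$ for every $H$-regular $D$;*
* *(c) a deterministic $N$-state algorithm with $\mathrm{exc}(D)=O(c\ln^3N/N)$ for every $D$.*

*The implied constants are absolute.*

The dependence on $N$ in part (b) is optimal.

**Theorem 2** *For all large enough $N$ and every randomized $N$-state algorithm, there is a distribution $D$, with nonincreasing density and hazard rate at most $2/c$, such that*
$$\mathrm{exc}(D)\ge\frac{c\ln N}{500N}.$$
*The same inequality also holds for some distribution supported on $[0,2c]$.*

Together these theorems answer our question.

**Corollary 1** *Let $\kappa=\log_2(c/\epsilon)$ be large enough.*

1. *The smallest set that contains an $\epsilon$-optimal cutoff for every $D$ has $2^{\kappa\pm O(1)}$ elements.*
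2. *The number of bits needed to guarantee $\mathrm{exc}(D)\le\epsilon$ for every $D$ is at least $\kappa+\log_2\kappa-O(1)$. It is at most $\kappa+2\log_2\kappa+O(1)$ with randomization, and at most $\kappa+3\log_2\kappa+O(1)$ without.*
3. *For randomized algorithms and $H$-regular distributions with $H$ fixed, it is $\kappa+\log_2\kappa\pm O(1)$.*

By rescaling time, we assume from now on that $c=1$.

## 3 The Main Idea: Algorithm $W$

Algorithm $W$ keeps no scores. It walks on a tree of candidate cutoffs, aiming to spend a share of time proportional to $e^{-Kf(b)}$ at cutoff $b$. Crossing an edge requires a counter whose range is proportional to the length of the edge. Most edges are short, so the average candidate needs few extra states.

The algorithm takes integer parameters $d\ge2$ and $H\ge1$. We set $\delta=2^{-d}$ and $K=3d/\delta$.

### 3.1 The Candidate Cutoffs

The set $B$ of candidates consists of the multiples of $2^r\delta$ in $[r,r+1]$, for $r=0,\dots,d-1$. Thus $|B|=2^{d+1}-1$. We use one of two trees on $B$, both rooted at $d$, and write $u^+$ for the parent of $u$.

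* In the *path*, $u^+$ is the next larger candidate.
* In the *dyadic tree*, $u^+=u+\lambda$, where $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ of which $u$ is an integer multiple. With this tree we always take $H=1$.

In both trees, the route from $b$ to the root visits every integer in $[b,d]$. We name an edge by its lower endpoint $u$ and give it *weight*
$$w(u)=2^{-\lfloor u\rfloor}(u^+-u),$$
which is a positive multiple of $\delta$.

The total weight of the path is less than $2$. In the dyadic tree, $[r,r+1]$ contains one edge of length $1$ and $2^{i-1}$ edges of length $2^{-i}$ for $1\le i\le d-r$. Its total weight is therefore at most $d+2$.

### 3.2 The Walk

Let $m(u)=14HKw(u)$, an integer that is at least $42d$. Let $J$ be the least power of two with $J\ge28HK$, so that $m(u)\le J/2$.

A move up edge $u$ may save a purchase, and a move down may save rent. Accordingly, define $\phi(x)\in[0,1]$ by
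$$\phi(x)=\begin{cases}\mathbf 1[u<x\le u^+]&\text{for the move from }u\text{ to }u^+,\\ \min(x,u^+)-\min(x,u)&\text{for the move from }u^+\text{ to }u.\end{cases}$$

Starting at cutoff $0$, the algorithm repeats the following *trial*. Each execution of a step takes one round, in which the current cutoff $b$ is used.

1. *Propose.* Choose each neighbor $b'$ of $b$ with probability $1/J$, and with the remaining probability end the trial. (There are at most $d+2<J$ neighbors.) Set $k=m(u)$, where $u$ is the chosen edge.
2. *Draw a length.* With probability $1/2$, go to step 3. With probability $k/J$, decrement $k$ and repeat step 2. Otherwise end the trial.
3. *Test.* If $k=0$, move to $b'$ and end the trial. If $k>0$, let $x$ be this round's use time. With probability $(K/J)\phi(x)$, decrement $k$ and repeat step 3. Otherwise end the trial.

A state is either a cutoff $b$ or a tuple $(b,b',\text{step},k)$. The number of states is at most
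$$|B|+4\sum_u(m(u)+1)=\begin{cases}O(Hd2^d)&\text{for the path,}\\ O(d^22^d)&\text{for the dyadic tree.}\end{cases}\tag{1}$$

## 4 Goodness of Algorithm $W$

**Theorem 3** *Suppose that either $W$ uses the dyadic tree and $D$ is arbitrary, or $W$ uses the path and $D$ is $H$-regular. Then $\mathrm{exc}(D)=O(\delta)$.*

We first show that $B$ contains a good cutoff. We then compute the stationary distribution of the walk and show that it avoids bad cutoffs.

### 4.1 Guarantees about the Candidates

Let $\ell$ be the least integer $r\in[0,d)$ with $S(r)>3\cdot2^{-r}$, or $\ell=d$ if there is none. Note that $\ell\ge2$. Let $b^\circ$ minimize $f$ over $B\cap[0,\ell]$, and let $f^\circ=f(b^\circ)$.

**Lemma 1** *We have $f^\circ\le\inf_bf(b)+3\delta$. If $\ell<d$, then also $\int_0^\ell S\ge f^\circ+\delta$.*

*Proof:* For integers $0\le r\le\ell$, put $a_r=f^\circ-\int_0^rS$. Since $f^\circ\le f(r)$, we have $a_r\le S(r)$. For $r\ge1$,
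$$a_{r-1}-a_r=\int_{r-1}^rS\ge S(r)\ge a_r,$$
so $a_r\le2^{-r}$ by induction. If $\ell<d$, then
$$a_\ell\le a_{\ell-1}-S(\ell)<-2^{-\ell}\le-\delta,$$
which is the second claim.

Whether or not $\ell<d$, every $b>\ell$ has $f(b)\ge\int_0^\ell S\ge f^\circ-\delta$. If instead $b\in[r,r+1]$ with $r<\ell$, then rounding $b$ up to a candidate raises $f$ by at most $2^r\delta S(r)\le3\delta$. □

### 4.2 The Stationary Distribution

For an edge $u$, the expectations of $\phi$ for the upward and downward moves are
$$P(u)=S(u)-S(u^+),\qquad R(u)=\int_u^{u^+}S.$$
Thus $f(u)-f(u^+)=P(u)-R(u)$.

Let $T_m(z)=\sum_{k=0}^mz^k/k!$. Consider a move across $u$, and write $m=m(u)$ and $y=\mathbf E\phi(x)$. A trial from its origin makes this move with probability
$$\frac1J\sum_{k=0}^m\frac{m!}{2\,k!\,J^{m-k}}\Big(\frac{Ky}J\Big)^k=\frac{m!}{2J^{m+1}}\,T_m(Ky)>0.$$
The factor in front of $T_m$ is the same in both directions. Define
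$$\hat P(u)=\frac{\ln T_{m(u)}(KP(u))}K,\qquad \hat R(u)=\frac{\ln T_{m(u)}(KR(u))}K,$$
and define $\Phi$ on $B$ by
$$\Phi(\ell)=f(\ell),\qquad \Phi(u)-\Phi(u^+)=\hat P(u)-\hat R(u).$$
The cutoffs of successive trials form an irreducible Markov chain on the tree. By detailed balance, its stationary distribution is
$$\nu(b)\propto e^{-K\Phi(b)}.\tag{2}$$

Without truncation we would have $\Phi=f$. The next lemma bounds the effect of truncation on a single edge.

**Lemma 2** *For every edge $u$, we have $0\le\hat P(u)\le P(u)$ and*
$$\hat P(u)\ge\min\{P(u),7Hw(u)\}-\frac1{K|B|}.$$
*The same holds for $\hat R$ and $R$.*

*Proof:* The first claim follows from $1\le T_m(z)\le e^z$. Since $T_m$ is increasing, it suffices for the second to consider $z\le7HKw(u)=m/2$. If $Y$ is Poisson with mean $z$, then
$$1-e^{-z}T_m(z)=\Pr(Y>m)\le2^{-m}\mathbf E2^Y=2^{-m}e^z\le e^{-m/6}\le e^{-7d}.$$
Hence $\ln T_m(z)\ge z-2e^{-7d}\ge z-1/|B|$. □

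### 4.3 Convergence of Algorithm $W$

Atoms and heavy tails can make $\Phi$ very different from $f$. The key point is that they cannot make a bad cutoff look best.

**Lemma 3** *Under the hypotheses of Theorem 3, $\Phi(b^\circ)\le f^\circ+1/K$, and every $b\in B$ satisfies*
$$\Phi(b)\ge\min\{f(b),f^\circ+\delta\}-1/K.$$

*Proof:* By the definition of $\ell$, every edge $u<\ell$ has $R(u)\le3w(u)$. Summing Lemma 2 along the route from $b^\circ$ to $\ell$ gives the first claim. For the second we distinguish two cases.

*Case 1: $b\le\ell$.* Call an edge $u<\ell$ *heavy* if $P(u)>7Hw(u)$. If the route from $b$ to $\ell$ has no heavy edge, Lemma 2 gives $\Phi(b)\ge f(b)-1/K$. Otherwise let $v$ be its last heavy edge. Then Lemma 2 gives
$$\Phi(b)\ge f(v^+)-\frac1K+\sum_u\big(\min\{P(u),7Hw(u)\}-R(u)\big),$$
where the sum runs over the edges of the route from $b$ to $v^+$. Since $f(v^+)\ge f^\circ$, it suffices to show that the sum is at least $\delta$.

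* *Dyadic tree.* An integer edge $r<\ell$ has $P(r)\le S(r)\le3w(r)$, so $v$ is not an integer. The edges in the sum therefore lie in one unit interval, and each is at least twice as long as the one before. Their total weight is at most $2w(v)$. The sum is thus at least $7w(v)-6w(v)\ge\delta$.
* *Path, bounded hazard rate.* Here $P(u)\le HR(u)\le3Hw(u)$ for $u<\ell$, so there are no heavy edges.
* *Path, nonincreasing density.* For $1\le r<\ell$, the density on $[r,r+1]$ is at most $S(r-1)\le6\cdot2^{-r}$, so no edge there is heavy. Hence $v<1$, and by monotonicity every edge before $v$ is also heavy. Each term of the sum is at least $4\delta$.

*Case 2: $b>\ell$.* We claim that for every integer $r$ and every candidate $a\in(r,r+1]$,
$$\Phi(a)\ge\Phi(r)-\big(S(r)-S(r+1)\big).\tag{3}$$
For the path, this follows from $\hat R\ge0$ and $\hat P\le P$. For the dyadic tree, summing over the edges $u$ of the route from $a$ to $r+1$,
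$$\Phi(a)=\Phi(r)+\hat R(r)-\hat P(r)+\sum_u\big(\hat P(u)-\hat R(u)\big).$$
These edges are nonoverlapping subintervals of $[r,r+1]$, so $\sum m(u)\le m(r)$ and $\sum R(u)\le R(r)$. The binomial theorem gives
$$T_m(z)\,T_{m'}(z')\le T_{m+m'}(z+z')\qquad(z,z'\ge0),$$
and therefore $\sum\hat R(u)\le\hat R(r)$. Together with $\hat P(u)\ge0$ and $\hat P(r)\le P(r)$, this proves (3).

Applying (3) to successive unit intervals, and then Lemma 1, we obtain
$$\Phi(b)\ge f(\ell)-S(\ell)=\int_0^\ell S\ge f^\circ+\delta.\qquad\square$$

*Proof of Theorem 3:* Call $b\in B$ *bad* if $f(b)>f^\circ+\delta$. By (2) and Lemma 3, every bad $b$ has
$$\nu(b)\le\nu(b)/\nu(b^\circ)\le e^{2-K\delta}=e^{2-3d}.\tag{4}$$

The chain of states of $W$ has one recurrent class. It is aperiodic, because a trial can end in its first round. Steps 2 and 3 each repeat with probability at most $1/2$, so the expected length of a trial from any cutoff lies between $1$ and $5$. The limiting probability of using $b$ is proportional to $\nu(b)$ times this expected length, and is thus at most $5\nu(b)$.

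Every candidate costs at most $d+1$. By Lemma 1,
$$\mathrm{exc}(D)\le4\delta+5(d+1)2^{d+1}e^{2-3d}=O(\delta).\qquad\square$$

*Proof of Theorem 1(a, b):* Use the dyadic tree for (a) and the path for (b). Take the largest $d\ge2$ for which $W$ has at most $N$ states. By (1), $\delta$ is $O(\ln^2N/N)$ and $O(H\ln N/N)$, respectively. If there is no such $d$, the claimed bound is $\Omega(1)$, and always buying at once achieves it. □

## 5 Getting a Deterministic Algorithm from Algorithm $W$

To prove Theorem 1(c), we simulate the dyadic version of $W$, drawing its randomness from the use times.

*Degenerate distributions.* Let $\theta=\Pr(x<1)$. As long as all use times have been below $1$, we use cutoff $1$. As long as all have been at least $1$, we use cutoff $0$. This takes $O(1)$ states. If $\theta\in\{0,1\}$, then every round after the first costs $\min(x,1)$, which is optimal. Otherwise both kinds of use time eventually occur, and we then start the simulation.

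*Fair bits.* Following von Neumann [Neu], we read pairs of use times until exactly one member of a pair is below $1$, and report which one. This uses three states and has finite expected duration $\tau\ge2$. The resulting bit is fair and independent of the duration.

*Random choices.* Consider a choice among $j$ outcomes whose probabilities are multiples of $1/J$. Assign the outcomes to intervals of $\{0,\dots,J-1\}$. Reveal the bits of a uniform element, most significant first, until the outcome is determined. Fewer than $j$ prefixes of each length are undecided, so this takes $O(jd)$ states and $O(d)$ fair bits. It covers step 1, step 2, and the factor $K/J$ in step 3.

For the factor $\phi(x)$, draw up to $4d$ fair bits, and fail if all are $0$. If the first $1$ is in position $i$, read a fresh $x$ and succeed when the $i$th binary digit of $\phi(x)$ is $1$. (We write $1=0.111\ldots$) This takes $O(d)$ states and lowers $\mathbf E\phi$ by at most $2^{-4d}$. By (1), the whole simulation has $O(d^32^d)$ states.

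*Cost.* The function $\ln T_m$ is increasing and $1$-Lipschitz. The rounding therefore changes each ratio $\nu(b)/\nu(b^\circ)$ by a factor of at most $\exp(|B|K2^{-4d})\le e$. A trial uses at least one fair bit and $O(d)$ on average, so its expected length lies between $\tau$ and $O(d\tau)$. By (4), the bad cutoffs have total stationary probability $O(d2^de^{-3d})$.

The chain still has one recurrent class, but it may be periodic. The upper limit of the probability of a state is at most the period times its stationary probability, and the period is at most the number of states. Hence
$$\mathrm{exc}(D)\le4\delta+O(d^54^de^{-3d})=O(\delta).$$
Choosing $d$ as before proves Theorem 1(c). □

## 6 Why Fewer States Do Not Suffice

We show that an $N$-state algorithm has at most $2N$ units of sensitivity to spread over the possible use times. We then hide the best cutoff where it has little.

### 6.1 Sensitivity of an Algorithm

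**Lemma 4** *Suppose that the states of an $N$-state algorithm form an irreducible chain under $D$, with stationary distribution $\pi$. There is a measure $\mu$ on $[0,\infty)$, of total mass at most $2(N-1)$, with the following property. If a distribution $D'$ has density $1+g$ with respect to $D$, where $|g|\le1/2$, then the stationary distribution $\pi'$ under $D'$ satisfies*
$$\pi'(z)\le\pi(z)\exp\Big(2\int|g|\,d\mu\Big)\quad\text{for every state }z.$$

For the proof, assume that there are exactly $N\ge2$ states. Sums over $u,v$ run over ordered pairs of distinct states. Let $e_u$ be the unit vectors and $y_{uv}=e_u-e_v$. For nonnegative edge weights $G$, let $Z_z(G)$ be the sum, over spanning trees directed toward $z$, of the product of their edge weights. We use two standard facts.

* *Matrix-tree theorem* [Tut]. $Z_z(G)$ is the determinant of $\mathcal L(G)=\sum G_{uv}e_uy_{uv}^{\mathsf T}$ with row and column $z$ deleted.
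* *Markov chain tree theorem* (see [LeR]). The stationary distribution of an irreducible transition matrix $Q$ is proportional to $z\mapsto Z_z(Q)$.

Let $F_{uv}=\pi(u)\int q(u,v\mid x)\,dD(x)$. The inflow and outflow of $F$ agree at each state, so
$$U:=\tfrac12\big(\mathcal L(F)+\mathcal L(F)^{\mathsf T}\big)=\tfrac12\sum F_{uv}\,y_{uv}y_{uv}^{\mathsf T}.$$
This is the Laplacian of a connected undirected network. Its effective resistances are $\omega_{uv}=y_{uv}^{\mathsf T}U^\dagger y_{uv}$, where $U^\dagger$ is the pseudoinverse. They satisfy Foster's identity
$$\sum F_{uv}\omega_{uv}=2\,\mathrm{tr}(U^\dagger U)=2(N-1).\tag{5}$$

**Lemma 5** *For all nonnegative weights $G$ and every state $z$,*
$$Z_z(F+G)\le Z_z(F)\exp\Big(\sum G_{uv}\omega_{uv}\Big).$$

*Proof:* Adding the reversed edges $G^{\mathsf T}$ as well can only increase $Z_z$. For $0\le s\le1$, let
$$A_s=\mathcal L\big(F+s(G+G^{\mathsf T})\big)=\mathcal L(F)+s\sum G_{uv}\,y_{uv}y_{uv}^{\mathsf T}.$$
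Let a bar denote deletion of coordinate $z$. Then $\det\bar A_s\ge Z_z(F)>0$, and
$$\frac{d}{ds}\ln\det\bar A_s=\sum G_{uv}\,\bar y_{uv}^{\mathsf T}\bar A_s^{-1}\bar y_{uv}.$$

Fix $y=y_{uv}$, and let $\xi$ be $\bar A_s^{-1}\bar y$ extended by $\xi_z=0$. Then $y^{\mathsf T}\xi=\xi^{\mathsf T}A_s\xi\ge\xi^{\mathsf T}U\xi\ge0$. Since $y$ lies in the range of $U$, the Cauchy–Schwarz inequality gives
$$(y^{\mathsf T}\xi)^2\le\omega_{uv}\,\xi^{\mathsf T}U\xi\le\omega_{uv}\,y^{\mathsf T}\xi.$$
Thus $\bar y^{\mathsf T}\bar A_s^{-1}\bar y=y^{\mathsf T}\xi\le\omega_{uv}$. Integrating over $s$ proves the lemma. □

*Proof of Lemma 4:* Define
$$d\mu(x)=\sum\pi(u)\,q(u,v\mid x)\,\omega_{uv}\,dD(x).$$
By (5), its mass is $2(N-1)$. Let $g_+$ and $g_-$ be the positive and negative parts of $g$, and put
$$G^\pm_{uv}=\pi(u)\int q(u,v\mid x)g_\pm(x)\,dD(x),\qquad r_z=\frac{Z_z(F+G^+-G^-)}{Z_z(F)}.$$
A tree directed toward $z$ has one edge leaving each $u\ne z$, so the factors $\pi(u)$ cancel in $r_z$. The Markov chain tree theorem then gives
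$$\pi'(z)=\frac{\pi(z)r_z}{\sum_u\pi(u)r_u}.\tag{6}$$

By monotonicity and Lemma 5, $\ln r_z\le\int g_+\,d\mu$.

For a lower bound, draw a tree $\mathcal T$ directed toward $z$ with probability proportional to its $F$-weight. Lemma 5, applied to a small increase in one edge, shows that
$$\Pr(uv\in\mathcal T)=F_{uv}\frac{\partial\ln Z_z(F)}{\partial F_{uv}}\le F_{uv}\omega_{uv}.$$
Since $G^-\le F/2$, Jensen's inequality gives
$$\ln r_z\ge\mathbf E\sum_{uv\in\mathcal T}\ln\Big(1-\frac{G^-_{uv}}{F_{uv}}\Big)\ge-2\sum G^-_{uv}\omega_{uv}=-2\int g_-\,d\mu.$$
Both bounds hold for every root. Substituting them in (6) proves the lemma. □

### 6.2 The Hard Distributions

*Proof of Theorem 2:* Let $D_0$ be the exponential distribution, with $S(x)=e^{-x}$. Under $D_0$ every cutoff costs $1$. Set
$$n=\lceil N^{1/3}\rceil,\qquad h=\frac{\ln N}{432N},\qquad I_j=\Big(\frac{j-1}n,\frac jn\Big)\quad(1\le j\le n).$$
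Let $\psi_j(x)=\sin^2(\pi nx)$ on $I_j$, and $\psi_j=0$ elsewhere. Define $D_j$ by $S_j(x)=e^{-x}-h\psi_j(x)$.

The derivative $\psi_j'$ is $2\pi^2n^2$-Lipschitz, with $|\psi_j'|\le\pi n$, and $hn^2\to0$. So for large $N$, the density $e^{-x}+h\psi_j'(x)$ is positive and nonincreasing, and the hazard rate is at most $2$. The density with respect to $D_0$ is $1+g_j$, where $g_j$ vanishes outside $I_j$ and $|g_j|\le9nh\le1/2$.

Under $D_j$, cutoff $b$ costs
$$1-h\psi_j(b)-h\int_0^b\psi_j.$$
This is at most $1-h$ at the midpoint of $I_j$, and at least $1-h/(2n)$ outside $I_j$.

Now take any $N$-state algorithm. Modify it so that after each round it returns to its start state with probability $\gamma\in(0,1)$, and discard the states that are unreachable under $D_0$. All the $D_j$ have the same null sets, so the modified chain is irreducible under each of them. Its stationary distribution is the average of the original algorithm's state distributions, with weight $\gamma(1-\gamma)^{t-1}$ on round $t$.

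Apply Lemma 4 at $D_0$, and let $p_j$ be the stationary probability under $D_0$ that the cutoff lies in $I_j$. Since $\sum_j\big(p_j+\mu(I_j)/(2N)\big)\le2$, some $j$ has both $p_j\le2/n$ and $\mu(I_j)\le4N/n$. Under $D_j$, the stationary probability of a cutoff in $I_j$ is then at most
$$\frac2n\,e^{72hN}\le2N^{-1/6}.$$
The weighted average of the original algorithm's excess costs under $D_j$ is therefore at least
$$\big(1-2N^{-1/6}\big)\Big(1-\frac1{2n}\Big)h\ge\frac{\ln N}{500N}$$
for large $N$. Let $\gamma\to0$ along a sequence on which $j$ is constant. The weight of any fixed initial set of rounds tends to zero, so the same bound holds for $\mathrm{exc}(D_j)$.

For bounded support, replace every use time above $1$ by $2$ in all these distributions. Under the new $D_0$, cutoffs in $[0,1]$ cost $1$ and all others cost at least $1$. The argument is otherwise unchanged. □

*Proof of Corollary 1:* Parts 2 and 3 follow by solving the bounds of Theorems 1 and 2 for $N$. The upper bound in part 1 is Lemma 1.

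For the lower bound in part 1, let $0<a\le1/4$, and put probability $1/2$ on each of $a$ and $2$. Cutoff $a$ is optimal. A cutoff $b\in[a,2)$ exceeds its cost by $(b-a)/2$, and every other cutoff exceeds it by at least $1/4$. For $\epsilon<1/4$, the set must therefore meet $[a,a+2\epsilon]$ for every such $a$, so it has $\Omega(1/\epsilon)$ elements. □

## 7 Conclusions

In the limit of many rounds, learning a near-optimal cutoff takes only $\Theta(\log\log(c/\epsilon))$ more bits than storing one. The scores kept by algorithm $L_s$ can be replaced by the amount of time that a walk spends at each candidate.

Two questions remain open. First, for arbitrary distributions our randomized bounds are $\Omega(c\log N/N)$ and $O(c\log^2N/N)$. The extra factor pays for the long edges of the dyadic tree, which cope with atoms, and we do not know whether it is necessary. Second, some moves of $W$ have probability exponentially small in $c/\epsilon$. We do not know whether $(1+o(1))\log_2(c/\epsilon)$ bits suffice when only polynomially many rounds are available.
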